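# MP(k-WO, 2-WO) Has Θ(m^(k−1)) Medians in the Worst Case for Fixed k

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the ties that arise when the median procedure aggregates weak orders with at most $k\ge2$ indifference classes into a dichotomous weak order. Outcomes are identified with their top classes, which may be empty or contain everything. The optimal outcomes then form a distributive lattice. We determine which lattices occur, up to isomorphism. We also determine the exact maximum number of optimal outcomes on $m\ge k$ alternatives when the number of voters is unrestricted. It is $m+2$ for approval ballots and $\Theta(m^{k-1})$ for every fixed $k$.

## 1 Introduction

Let $\mathcal A$ be a set of $m$ alternatives and let $k\ge2$. A *$k$-chotomous weak order* ($k$-WO) is an ordered partition of $\mathcal A$ into at most $k$ classes of tied alternatives. Given a profile $\mathcal R=(R_1,\dots,R_n)$ of $k$-WOs, the median procedure MP($k$-WO, 2-WO) [1] selects the 2-WOs that disagree with the voters on the fewest ordered pairs in total. We identify the 2-WO $(A,\mathcal A\setminus A)$ with its top class $A$ and call the optimal sets *medians*. Both $\emptyset$ and $\mathcal A$ describe total indifference, and we count them as two sets.

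For instance, take the two approval ballots $(\{a\},\{b,c\})$ and $(\{b\},\{a,c\})$. The medians are $\emptyset$, $\{a\}$, $\{b\}$, $\{a,b\}$, and $\{a,b,c\}$, with four disagreements each.

We ask which families of outcomes can tie in this way, and how large they can be. The closest known results are the following.

- Chen [4] computes a median by a minimum $s$-$t$-cut. The minimum cuts of a network correspond to the ideals of a poset [9], and there can be exponentially many.
- The mean rule and the Borda mean rule [7, 11] also output 2-WOs, but do not charge for separating tied alternatives. Under these rules, two opposite approval ballots make every dichotomy optimal. Under the median procedure, two opposite linear orders do the same.
- In related settings everything is realizable. Every tournament is a majority relation [8], and every finite distributive lattice is a lattice of stable matchings [3].

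In this note, we show that $k$-chotomous ballots are much more restrictive. Call an antichain with $k$ elements a *$k$-antichain*. Let $T_r(m)$ be the maximum of $\prod_{i=1}^r(m_i+1)$ over nonnegative integers with sum $m$; it is attained when the $m_i$ differ by at most one.

- Up to isomorphism, the ideals of a finite poset are the medians of some profile of $k$-WOs if and only if the poset has no $k$-antichain, or has exactly one and this antichain meets every maximal chain (Theorem 2).
- For $m\ge k$, the maximum number of medians over all profiles of $k$-WOs is $\max\{T_{k-1}(m),\ T_{k-1}(m-1)+2^{k-1}\}$ (Theorem 3).

As in [4], let $N(a,b)$ count the voters who strictly prefer $a$ to $b$, and let $E(a,b)$ count those who tie them. Let $\beta(a)=\sum_b(N(a,b)-N(b,a))$ be the Borda score of $a$. We extend functions of alternatives to sets by summation. A pair with $a\in A$ and $b\notin A$ causes $2N(b,a)+E(a,b)$ disagreements, and a pair on the same side causes $N(a,b)+N(b,a)$. Subtracting the cost of total indifference, we see that the medians are the minimizers of

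$$f(A)=E(A,\mathcal A\setminus A)-\beta(A).\tag{1}$$

For all $A,B\subseteq\mathcal A$ we have

$$f(A)+f(B)-f(A\cap B)-f(A\cup B)=2E(A\setminus B,\,B\setminus A)\ge0.\tag{2}$$

Hence the medians form a *ring*, that is, a nonempty family closed under union and intersection. Since $f(\emptyset)=f(\mathcal A)=0$, this ring contains both or neither of $\emptyset$ and $\mathcal A$.

For a ring $\mathcal L$, let $W$ consist of the alternatives that lie in all members, and $Z$ of those that lie in none. The other alternatives are *free*. Write $a\to b$ if every member containing $a$ contains $b$. The free alternatives split into *blocks* of alternatives that lie in the same members. The blocks form a poset $P(\mathcal L)$, in which the block of $b$ is below or equal to the block of $a$ if $a\to b$.

By Birkhoff's theorem [2], the members of $\mathcal L$ are exactly the unions of $W$ with an ideal (a down-closed set) of blocks. Ideals correspond bijectively to antichains. We also use Dilworth's theorem [5]: a finite poset without a $k$-antichain can be partitioned into at most $k-1$ chains.

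## 2 Obstructions

Throughout this section, $\mathcal R$ is a profile of $k$-WOs.

**Lemma 1.** *If $f$ is constant on a ring $\mathcal L$, then $P(\mathcal L)$ has at most one $k$-antichain.*

*Proof.* By (2), no voter ties two alternatives from incomparable blocks. So there is no $(k+1)$-antichain. Moreover, if $X=\{Y_1,\dots,Y_k\}$ is a $k$-antichain, then every voter has exactly $k$ classes, and each class contains exactly one of the blocks $Y_i$.

Let $X^-$ be the union of $W$ and all blocks strictly below some $Y_i$, and let $X^+=X^-\cup Y_1\cup\dots\cup Y_k$. Both $X^-$ and $X^-\cup Y_i$ belong to $\mathcal L$, so

$$\frac{f(X^-\cup Y_i)-f(X^-)}{|Y_i|}=0 .$$

Consider one voter, and let $C_i$ be her class containing $Y_i$. For a class $C$, let $\gamma(C)$ be the number of alternatives she ranks below $C$ minus the number she ranks above $C$. By (1), she contributes

$$|C_i|-2|C_i\cap X^-|-|Y_i|-\gamma(C_i)$$

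to the quotient above. The classes $C_i$ partition $\mathcal A$, so her $k$ contributions add up to $m-|X^-|-|X^+|-\sum_C\gamma(C)$. Summing over the voters gives

$$|X^-|+|X^+|=c,\qquad\text{where } c=m-\frac1n\sum_{\text{voters}}\ \sum_C\gamma(C).\tag{3}$$

The number $c$ depends only on the profile.

Now suppose that $X\ne X'$ are $k$-antichains. We uncross them, an idea due to Dilworth [6]. Let $X_1$ and $X_2$ be the sets of minimal and of maximal elements of $X\cup X'$. This union contains no chain with three elements, so $X_1\cup X_2=X\cup X'$. Also $X_1\cap X_2\supseteq X\cap X'$. Thus $|X_1|+|X_2|\ge2k$, and both are $k$-antichains. They are distinct, since their union has more than $k$ elements.

Every block of $X_1$ is below or equal to a block of $X_2$. Hence $X_1^-\subseteq X_2^-$ and $X_1^+\subsetneq X_2^+$, contradicting (3). ∎

**Lemma 2.** *If $\mathcal L$ is the ring of medians and $X$ is a $k$-antichain of $P(\mathcal L)$, then $X$ meets every maximal chain.*

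*Proof.* Since $X$ is a largest antichain, every other block is below some block of $X$ or above some block of $X$, but not both. A maximal chain that misses $X$ starts with a block of the first kind and ends with one of the second kind. So it has consecutive blocks $D<U$ of the first and second kind, respectively. No block lies strictly between $D$ and $U$.

Let $A$ be the union of $W$ and all blocks other than $D$ that are strictly below $U$. Then $A$, $A\cup D$, and $A\cup D\cup U$ are medians, while $A\cup U$ is not. By (2), some voter ties an alternative of $D$ with an alternative of $U$.

As in the proof of Lemma 1, the class of these two alternatives contains a block $Y\in X$, and $Y$ is comparable to both $D$ and $U$. Since $X$ is an antichain, this forces $D<Y<U$, a contradiction. ∎

The second condition does not follow from the first. For $k=4$, take the six-element poset with relations $b<x_1,x_2,a$ and $x_3,x_4<a$. Its only 4-antichain misses the maximal chain $\{b,a\}$.

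## 3 Construction

Fix a ring $\mathcal L$. We write a ballot as a list of all alternatives from best to worst, with bars between the classes. The order inside a class is only for bookkeeping. We use the following terms.

- A ballot is *compatible* if $a\to b$ whenever $a$ precedes $b$ in the same class.
- The *score* of the alternative in position $j$ is $m+1-2j$. Let $s(a)$ be the total score of $a$ in the profile.
- A profile is *balanced* if $s$ is positive on $W$, negative on $Z$, and zero on the free alternatives.

**Lemma 3.** *For a balanced profile of compatible ballots, every member of $\mathcal L$ is a median. Suppose in addition that, for all distinct free $a,b$ with $a\to b$, some ballot lists $a$ before $b$ in the same class. Then there are no other medians.*

*Proof.* Let $v(A)$ count, over all ballots, the tied pairs $(a,b)$ such that $a$ precedes $b$, $a\in A$, and $b\notin A$. In one ballot, a pair with $a\in A$ and $b\notin A$ contributes $-1$ to $f(A)$ if $a$ is strictly preferred to $b$, and $+1$ otherwise. It contributes $-1$ to $-s(A)$ if $a$ precedes $b$, and $+1$ otherwise. Hence

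$$f(A)=-s(A)+2v(A).\tag{4}$$

So $f(A)\ge-s(W)$, with equality if and only if $W\subseteq A\subseteq\mathcal A\setminus Z$ and $v(A)=0$. By compatibility, all members of $\mathcal L$ attain equality. Under the additional assumption, Birkhoff's theorem shows that no other set does. ∎

Suppose first that $P(\mathcal L)$ has no $k$-antichain. Partition it into at most $k-1$ chains and list each chain from the top down. Put $Z$ at the start and $W$ at the end of one chain (possibly an empty one). Concatenating the chains gives a compatible ballot $\pi=(a_1,\dots,a_m)$ with at most $k-1$ classes. From it we derive two kinds of compatible ballots, each with at most $k$ classes:

- the *shift* $(a_j,\dots,a_m,a_1,\dots,a_{j-1})$ for each $j$, which splits at most one class of $\pi$;
- a *pair ballot* for each ordered pair of distinct free alternatives with $a\to b$, consisting of the class $(a,b)$ followed by the rest of $\pi$.

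**Theorem 1.** *Let $\mathcal L$ be a ring on $\mathcal A$ that contains both or neither of $\emptyset$ and $\mathcal A$. If $P(\mathcal L)$ has no $k$-antichain, then $\mathcal L$ is the set of medians of a profile of $O(m^4)$ $k$-WOs on $\mathcal A$.*

*Proof.* Let $s_j$ be the score vector of the $j$th shift, with indices modulo $m$. Then

$$\sum_j s_j=0\qquad\text{and}\qquad s_j-s_{j+1}=2m\mathbf 1_{\{a_j\}}-2\cdot\mathbf 1_{\mathcal A}.$$

Consequently, every integer vector $y$ with $y(\mathcal A)=0$ satisfies

$$2my=\sum_j\bigl(y(a_j)-y(a_{j-1})+2\|y\|_\infty+1\bigr)s_j,\tag{5}$$

and all coefficients are positive integers.

Let $t$ be the sum of the score vectors of the pair ballots. Let $g$ equal $|Z|$ on $W$, $-|W|$ on $Z$, and $0$ elsewhere. Take $2m$ copies of each pair ballot, and take the shifts with the multiplicities given by (5) for $y=g-t$. The total score vector is $2mg$. Since $W$ and $Z$ are both empty or both nonempty, the profile is balanced, and both parts of Lemma 3 apply. As $\|y\|_\infty=O(m^3)$, there are $O(m^4)$ voters. ∎

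Next, let $P$ be a poset with exactly one $k$-antichain $X$. A *splitting* is an ordered partition $(C_1,\dots,C_k)$ of $P$ into $k$ chains. Every chain that meets $X$ occurs in a splitting, because deleting it leaves no $k$-antichain.

The alternatives are the elements of $P$ together with two new sets $W$ and $Z$ of a large size $L$. The target ring is $\mathcal L=\{W\cup I: I\text{ is an ideal of }P\}$. For every splitting we use three compatible ballots, with all chains listed from the top down.

| Ballot | Vector $u\in\mathbb R^P$ | Score on $W$ | Initial weight |
|---|---|---|---|
| $C_1W\mid C_2\mid\dots\mid C_{k-1}\mid ZC_k$ | $\mathbf 1_{C_1}-\mathbf 1_{C_k}$ | $L+O(1)$ | 3 |
| $ZC_1W\mid C_2\mid\dots\mid C_k$ | $\mathbf 1_{C_1}-\mathbf 1_P$ | $-L+O(1)$ | 1 |
| $C_1\mid\dots\mid C_{k-1}\mid ZC_kW$ | $\mathbf 1_P-\mathbf 1_{C_k}$ | $-L+O(1)$ | 1 |

Each ballot shares its weight equally with a copy in which the orders inside $W$ and inside $Z$ are reversed. We average the scores of the two copies, so scores are constant on $W$ and on $Z$. On $P$, the score vector is $2Lu+O(1)$. All error terms are at most $|P|$ in absolute value.

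**Theorem 2.** *A finite poset $P$ is isomorphic to $P(\mathcal L)$ for the ring $\mathcal L$ of medians of some profile of $k$-WOs if and only if*

- *$P$ has no $k$-antichain, or*
- *$P$ has exactly one $k$-antichain, and this antichain meets every maximal chain.*

*Proof.* Necessity follows from Lemmas 1 and 2. In the first case, sufficiency follows from Theorem 1. In the second case, we use the ballots in the table.

We first show that the vectors $u$ span $\mathbb R^P$. Let $y$ be orthogonal to all of them. Any chain of a splitting can be placed first, so the second row gives $y(C_i)=y(P)$ for all $i$. Summing over $i$ gives $y(P)=k\,y(P)$, so $y(P)=0$. Thus $y(C)=0$ for every chain $C$ that meets $X$. Taking $C=\{x\}$ shows that $y$ vanishes on $X$. Every other element $a$ is comparable to some $x\in X$, and $C=\{a,x\}$ gives $y(a)=0$.

With the initial weights, the three vectors $u$ of a splitting sum to $4(\mathbf 1_{C_1}-\mathbf 1_{C_k})$. This cancels against the reversed splitting. So the total score is $O(1)$ on $P$. On $W$ it is $\sigma L+O(1)$, where $\sigma\ge1$ is the number of splittings.

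Choose $|P|$ ballots whose vectors $u$ form a basis. Their score vectors on $P$, divided by $2L$, converge to this basis as $L\to\infty$. For large $L$, we can therefore make the total score on $P$ exactly zero by changing their weights by rational amounts of order $O(1/L)$. All weights and the score on $W$ remain positive. Since all scores sum to zero, the score on $Z$ is negative. Clearing denominators gives a balanced profile.

Finally, every pair $a>b$ of $P$ lies in a maximal chain. This chain meets $X$, so it occurs in a splitting. Hence some ballot lists $a$ before $b$ in the same class. By Lemma 3, the medians are exactly the members of $\mathcal L$. ∎

In the second case, one alternative per element of $P$ does not always suffice. Suppose that approval ballots on $\{a,b,c,d\}$ had exactly the medians $\emptyset,\{a\},\{b\},\{a,b\},\{a,b,c\},\{a,b,c,d\}$. By (2), every voter approves exactly one of $a$ and $b$. Then $f(\{a,b\})=0$ forces every voter to reject both $c$ and $d$. By symmetry, $\{a,b,d\}$ would also be a median.

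## 4 Counting

To attain the maximum number of medians, we cannot afford the extra alternatives of Theorem 2. For approval ballots, we avoid them by rounding an approximate quarter circle.

Write $m=2h+\varepsilon$ with $h\ge1$ and $\varepsilon\in\{0,1\}$. Order the alternatives by $a_i<a_j$ for $i<j$, except that $a_h$ and $a_{h+1}$ are incomparable. This poset has $m+2$ ideals.

Let $\varphi\colon[0,h]\to\mathbb R$ agree with $z(z+\varepsilon)$ at integers $z$ and be linear in between. The curve $\varphi(p)+\varphi(q)=\varphi(h)$ is continuous and strictly decreasing, and runs from $(0,h)$ to $(h,0)$. For $j=0,\dots,2h$, let $(p_j,q_j)$ be its unique point with $p_j-q_j=j-h$. These points are rational, and $0\le p_j-p_{j-1}\le1$. The symmetry of the curve gives

$$p_{h+1}=q_{h-1}=p_{h-1}+1.\tag{6}$$

Let $n$ be a common denominator of the $p_j$. For voter $i\in\{0,\dots,n-1\}$, put $\hat p_j=\lfloor p_j+i/n\rfloor$ and $\hat q_j=\lfloor q_j+i/n\rfloor$. This voter approves exactly those $a_j$ with $1\le j\le2h$ and $\hat p_j>\hat p_{j-1}$.

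For example, for $m=4$ there are four ballots approving $\{a_1,a_2\}$, five approving $\{a_1,a_3\}$, and three approving $\{a_2,a_4\}$.

**Lemma 4.** *With each class listed by decreasing index, these ballots are compatible with the ring of $m+2$ ideals, and the profile is balanced.*

*Proof.* By (6), every voter approves exactly one of $a_h$ and $a_{h+1}$. This gives compatibility.

Let $A=\{a_1,\dots,a_j\}$ with $j\le2h$. A voter approves $h$ alternatives in total, of which $\hat p_j$ lie in $A$. Since $j=h+\hat p_j-\hat q_j$, she rejects $\hat q_j+\varepsilon$ alternatives outside $A$. Her contribution to $f(A)$ is

$$j(m-j)-2\hat p_j(\hat q_j+\varepsilon)=\varphi(h)-\varphi(\hat p_j)-\varphi(\hat q_j).$$

Since $\varphi$ is linear between integers, the averages of $\varphi(\hat p_j)$ and $\varphi(\hat q_j)$ over the voters are $\varphi(p_j)$ and $\varphi(q_j)$. Hence $f(A)=0$. Also $f(\mathcal A)=0$. Identity (4) holds for every profile, so $s(A)=0$ for every initial segment $A$. Thus $s=0$. ∎

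**Theorem 3.** *For $m\ge k\ge2$, the maximum number of medians of a profile of $k$-WOs on $m$ alternatives is*

$$M_k(m)=\max\{T_{k-1}(m),\ T_{k-1}(m-1)+2^{k-1}\}.$$

*Explicitly,*

$$M_k(m)=\begin{cases}m+2&\text{if }k=2,\\ 2^k&\text{if }m=k,\\ 5\cdot2^{k-2}&\text{if }m=k+1,\\ 13&\text{if }(k,m)=(3,5),\\ T_{k-1}(m)&\text{otherwise.}\end{cases}$$

*Proof.* **Upper bound.** We count the antichains of the poset $P$ of the medians, which has at most $m$ elements. If $P$ has no $k$-antichain, partition it into at most $k-1$ chains. An antichain uses at most one element of each, so there are at most $T_{k-1}(m)$ antichains.

Otherwise, by Lemma 1, $P$ has exactly one $k$-antichain $X=\{x,x_1,\dots,x_{k-1}\}$. Partition $P\setminus\{x\}$ into chains $C_1,\dots,C_{k-1}$ with $x_i\in C_i$. A *selection* is a subset of $P\setminus\{x\}$ with at most one element in each $C_i$. There are at most $T_{k-1}(m-1)$ selections. We distinguish three kinds of antichains.

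- An antichain that avoids $x$ is a selection.
- Exactly $2^{k-1}$ antichains contain $x$ and lie inside $X$.
- Every other antichain has the form $K\cup\{x\}$, where $K$ is a selection and $K_0=K\setminus X$ is nonempty.

Consider an antichain of the third kind. There is an index $i$ such that $K_0\cap C_i=\emptyset$ and $x_i$ is comparable to an element of $K_0$. Indeed, otherwise $K_0\cup\{x\}\cup\{x_i:K_0\cap C_i=\emptyset\}$ would be a second $k$-antichain. Take the least such $i$, which depends only on $K_0$.

Then $x_i\notin K$, and $K\cup\{x_i\}$ is a selection that is not an antichain. From this selection we can recover $K_0$, then $i$, and then $K$. So the first and third kinds together are at most as numerous as the selections. This gives the bound $T_{k-1}(m-1)+2^{k-1}$.

**Comparing the two terms.** The difference $T_{k-1}(m)-T_{k-1}(m-1)$ is the product of the $k-2$ largest factors of $T_{k-1}(m-1)$. For $k=3$ and $m\ge6$, it is at least $4=2^{k-1}$. For $k\ge4$ and $m\ge k+2$, it is at least $9\cdot2^{k-4}>2^{k-1}$. In both situations the first term attains the maximum. What remains are the four listed exceptions, where the second term is larger and has the stated value.

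**Lower bound.** In each case we give a poset on $\mathcal A$ with $M_k(m)$ ideals and a balanced profile of compatible ballots. Lemma 3 then completes the proof.

- For $T_{k-1}(m)$, take $k-1$ mutually incomparable chains of nearly equal sizes. Use each of the $m$ shifts from Section 3 once.
- For $k=2$, use Lemma 4.
- For $m\in\{k,k+1\}$, start from Lemma 4 with two or three alternatives, and repeat the following step $k-2$ times. Add an alternative $z$ that is incomparable to all others. Replace each ballot by two copies, one with $\{z\}$ as a new first class and one with $\{z\}$ as a new last class. The profile stays balanced and the number of ideals doubles.
- For $(k,m)=(3,5)$, take the poset $x_1<y_1>x_2<y_2>x_3$, which has 13 ideals. Use the ballots
$$x_1\mid y_1x_2\mid y_2x_3,\qquad x_2\mid y_1x_1\mid y_2x_3,\qquad x_3\mid y_1x_1\mid y_2x_2,$$
and the three ballots obtained from them by swapping the last two classes. Each $y_i$ has total score $3(2-2)=0$, and each $x_i$ has total score $2\cdot4+2(0-4)=0$. ∎

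The result depends little on our conventions. Cutting a class into consecutive pieces preserves compatibility and scores. So Theorem 3 also holds if every ballot must have exactly $k$ nonempty classes.

If total indifference is counted only once, the maximum is $M_k(m)-1$. Indeed, it is optimal in all the profiles above. When it is not optimal, $P$ has at most $m-2$ elements and the upper bound is strictly smaller than $M_k(m)$.

Forbidding total indifference altogether changes the optimization problem, but not the order of growth.

**Corollary 1.** *Fix $k\ge2$ and require both output classes to be nonempty. Then the maximum number of optimal outputs for a profile of $k$-WOs is $\Theta(m^{k-1})$.*

*Proof.* The lower bound follows from Theorem 3. For the upper bound, let $\mathcal F$ be the family of optimal outputs. For $a\ne b$, let $\mathcal F_{ab}$ consist of the members that contain $a$ but not $b$. By (2), this family is empty or a ring on which $f$ is constant. By Lemma 1, its poset consists of $k-1$ chains and at most one further block.

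Fix a size $j$ with $0<j<m$ and put $r=\min\{j,m-j\}$. A member of $\mathcal F_{ab}$ of size $j$ is determined by its intersections with the further block and with the first $k-2$ chains. It contains at most $j$ blocks and omits at most $m-j$, so there are at most $2(r+1)^{k-2}$ such members. Each member of $\mathcal F$ of size $j$ lies in $j(m-j)\ge rm/2$ of the families $\mathcal F_{ab}$. Hence $\mathcal F$ has at most $4m(r+1)^{k-2}/r$ members of size $j$. For $k\ge3$, summing over $j$ gives $O(m^{k-1})$.

Let $k=2$. Say that $A$ and $B$ *cross* if they intersect, do not cover $\mathcal A$, and are not nested. If $A,B\in\mathcal F$ cross, then $f$ is constant on the ring $\{A\cap B,A,B,A\cup B\}$, and (3) gives $|A|+|B|=c$. So no two members of size less than $c/2$ cross, and no two of size greater than $c/2$ do.

A family without crossings has $O(m)$ members, because complementing those that contain a fixed alternative makes it laminar. By the previous count, at most $4m$ members have size exactly $c/2$. ∎

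**Corollary 2.** *For fixed $k$, all medians of a profile of $k$-WOs can be listed in polynomial time. For arbitrary weak orders, counting the medians is #P-hard.*

*Proof.* By (1), a minimum cut minimizes $f$ among the sets that contain or avoid prescribed alternatives, as in [4]. So $O(m^2)$ cut computations determine $W$, $Z$, and the poset of the medians. By Lemma 1, it remains to list the antichains with at most $k$ elements.

Counting the antichains of a poset is #P-complete [10]. Given a poset with $m$ elements, the construction of Theorem 1 with $k=m+1$ produces, in polynomial time, a profile whose medians are exactly its ideals. ∎

## References

[1] J.-P. Barthélemy and B. Monjardet. The median procedure in cluster analysis and social choice theory. *Mathematical Social Sciences*, 1:235–267, 1981.

[2] G. Birkhoff. Rings of sets. *Duke Mathematical Journal*, 3:443–454, 1937.

[3] C. Blair. Every finite distributive lattice is a set of stable matchings. *Journal of Combinatorial Theory, Series A*, 37:353–356, 1984.

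[4] J. Chen. MP($\mathcal R$, 2-WO) is polynomial-time solvable. arXiv preprint, March 2026.

[5] R. P. Dilworth. A decomposition theorem for partially ordered sets. *Annals of Mathematics*, 51:161–166, 1950.

[6] R. P. Dilworth. Some combinatorial problems on partially ordered sets. *Proceedings of Symposia in Applied Mathematics*, 10:85–90, 1960.

[7] C. Duddy, A. Piggins, and W. S. Zwicker. Aggregation of binary evaluations: a Borda-like approach. *Social Choice and Welfare*, 46:301–333, 2016.

[8] D. C. McGarvey. A theorem on the construction of voting paradoxes. *Econometrica*, 21:608–610, 1953.

[9] J.-C. Picard and M. Queyranne. On the structure of all minimum cuts in a network and applications. *Mathematical Programming Study*, 13:8–16, 1980.

[10] J. S. Provan and M. O. Ball. The complexity of counting cuts and of computing the probability that a graph is connected. *SIAM Journal on Computing*, 12:777–788, 1983.

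[11] W. S. Zwicker. Cycles and intractability in a large class of aggregation rules. *Journal of Artificial Intelligence Research*, 61:407–431, 2018. arXiv:1608.03999.
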